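# System W and Skeptical c-Inference Simulate Each Other Using Auxiliary Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** System W reasons from a conditional knowledge base with one order on worlds, while skeptical c-inference ranges over all solutions of a constraint satisfaction problem. We show that the two are equivalent as representation languages if auxiliary atoms are allowed. Every consistent knowledge base for either system translates into one of polynomial size for the other that gives the same answer to every original query. For $n$ conditionals over $m$ atoms, $\lceil\log_2 n\rceil+1$ auxiliary atoms suffice to simulate system W, and $O(n^2\log n+nm)$ suffice to simulate c-inference. The first translation cannot have polynomial size without auxiliary atoms unless NP ⊆ P/poly. The second needs $(1-o(1))n^2$ of them in the worst case. With one further atom conjoined to all antecedents, both systems represent in polynomial size exactly the relations induced by preferential models that contain every world and are given by polynomial-size nondeterministic circuits.

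## 1 Introduction

A conditional knowledge base lists rules "if $A$ then usually $B$", and an inference operator determines which further rules follow. System Z [19, 9] sorts the conditionals into layers by tolerance and reasons with one ranking function. Skeptical c-inference [1] consults all c-representations [12], which are the solutions of a constraint satisfaction problem. Komo and Beierle [13] introduced system W, which uses a single *preferred structure* on worlds, read off from the layers and the falsified conditionals. They proved that it strictly extends both system Z and c-inference.

Later work established syntax splitting for system W [10] and studied operators lying around it [11]. These comparisons keep the knowledge base fixed. They do not tell us whether system W and c-inference differ in what they can express concisely, or only in how knowledge must be written down. Can a preferred structure replace the constraint satisfaction problem without changing any answer? Can the more cautious c-inference reproduce system W exactly?

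We answer both questions for consistent propositional knowledge bases. Our main contributions are:

- With auxiliary atoms, system W and c-inference simulate each other in polynomial size, with queries left unchanged (Theorem 1).
- System W is the least extension of c-inference that is determined by the layers and the sets of falsified conditionals (Proposition 3).
- Simulating c-inference can require $(1-o(1))n^2$ auxiliary atoms. Even where none are required, doing without them can cost exponentially many conditionals. Simulating system W in polynomial size requires auxiliary atoms unless NP ⊆ P/poly (Theorem 2).
- With auxiliary atoms, one of them conjoined to all antecedents, both systems represent in polynomial size exactly the relations of preferential models given by small nondeterministic circuits, with no world excluded (Theorem 3).

Succinctness has been compared for other nonmonotonic formalisms [8, 3] and for preference languages [4]. The general reductions of Cadoli et al. [3] may rewrite each query by a circuit and concern queries of bounded length. Our translations preserve the entire inference relation. The closest predecessor of Theorem 3 is Costello's result that circumscription captures all preferential relations over finite languages [5], which gives no polynomial size bound.

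Section 2 recalls the background. Section 3 constructs knowledge bases on which the two systems coincide. Section 4 proves the simulations and lower bounds, Section 5 determines the common expressive power, and Section 6 concludes.

## 2 Conditional Logic, System W, and c-Representations

Let $\Sigma$ be a set of $m\ge1$ atoms and $\Omega_\Sigma$ its set of worlds. We identify a world with a complete conjunction or with its set of true atoms. We write $AB$ for $A\wedge B$, $\overline A$ for $\neg A$, and $\Omega_A$ for the models of $A$.

A conditional $(B|A)$ is *verified* by the models of $AB$ and *falsified* by those of $A\overline B$. If $V$ and $F$ have no common model, then $(V|V\vee F)$ is verified exactly on $\Omega_V$ and falsified exactly on $\Omega_F$.

A *knowledge base* is a nonempty set $\mathcal R=\{r_1,\dots,r_n\}$ with $r_i=(B_i|A_i)$. Its size $\|\mathcal R\|$ is the number of symbol occurrences plus $m$. Put $\xi(\omega)=\{i\mid\omega\text{ falsifies }r_i\}$, and call $\omega$ *normal* if $\xi(\omega)=\emptyset$.

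For a ranking function $\kappa$ on worlds, let $\kappa(A)=\min_{\omega\models A}\kappa(\omega)$, with $\min\emptyset=\infty$. It *accepts* $(B|A)$ if $\kappa(AB)<\kappa(A\overline B)$. A knowledge base is *consistent* if some $\kappa$ accepts all its members. **All knowledge bases in this paper are consistent.**

A set of conditionals *tolerates* $r$ if some world verifies $r$ and falsifies no member of the set. Repeatedly removing all conditionals tolerated by the remaining set yields the ordered partition $OP(\mathcal R)=(J_0,\dots,J_k)$ of the indices into *layers*. It exists exactly for consistent $\mathcal R$ and is computed by $O(n^2)$ satisfiability tests [9]. In particular, a normal world exists. Write $\xi^j(\omega)=\xi(\omega)\cap J_j$ and $J_{<j}=\bigcup_{l<j}J_l$.

Each inference relation below comes from a choice $\mu(X)\subseteq X$ of preferred worlds, for $X\subseteq\Omega_\Sigma$:
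$$A\mathrel{|\!\sim}B\quad\text{iff}\quad\mu(\Omega_A)\subseteq\Omega_B .$$
The relation determines $\mu$, since $\omega\in\mu(\Omega_A)$ iff $A\mathrel{|\!\sim}\overline\omega$ fails.

**Definition 1 (system W [13]).** Let $\omega<^{\mathsf w}_{\mathcal R}\omega'$ iff $\xi(\omega)\ne\xi(\omega')$ and $\xi^j(\omega)\subsetneq\xi^j(\omega')$ for the largest $j$ at which these sets differ. *System W inference* $\mathrel{|\!\sim}^{\mathsf w}_{\mathcal R}$ chooses the set $\mu^{\mathsf w}_{\mathcal R}(X)$ of minimal elements of $X$ in this strict partial order.

**Definition 2 (c-inference [12, 1]).** For a vector $\eta\in\mathbb N_0^n$ of *impacts*, let $\kappa_\eta(\omega)=\sum_{i\in\xi(\omega)}\eta_i$. If $\kappa_\eta$ accepts $\mathcal R$, it is a *c-representation*. *Skeptical c-inference* $\mathrel{|\!\sim}^{\mathsf c}_{\mathcal R}$ chooses the set $\mu^{\mathsf c}_{\mathcal R}(X)$ of worlds that have least rank in $X$ under some c-representation.

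**Definition 3 (simulation).** An inference relation over $\Sigma\cup\Gamma$ *simulates* one over $\Sigma$ if they agree on all formulas $A,B$ over $\Sigma$. The new atoms in $\Gamma$ are *auxiliary*. Equivalently, for every $X\subseteq\Omega_\Sigma$, the worlds chosen from $X\times\Omega_\Gamma$ project onto the worlds chosen from $X$.

**Example 1 ([13]).** The knowledge base $\mathcal R^*=\{(b|a),(bc|a)\}$ has one layer. We have $\xi(ab\overline c)=\{2\}$ and $\xi(a\overline b\,\overline c)=\{1,2\}$, so system W infers $b$ from $a\overline c$. The c-representation with impacts $(0,1)$ ties these two worlds, so c-inference does not.

Call $\eta$ *layered* if $\eta_i>\sum_{l\in J_{<j}}\eta_l$ whenever $i\in J_j$. An example is $\eta_i=(n+1)^j$ for $i\in J_j$. The next lemma is essentially from [13]. We include a proof.

**Lemma 1.**

(a) If $\eta$ is layered, each $r_i$ has a verifying world of rank less than $\eta_i$, and $\kappa_\eta$ is a c-representation.

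(b) If $\eta$ is layered and $\omega<^{\mathsf w}_{\mathcal R}\omega'$, then $\kappa_\eta(\omega)<\kappa_\eta(\omega')$.

(c) $\mu^{\mathsf w}_{\mathcal R}(X)\subseteq\mu^{\mathsf c}_{\mathcal R}(X)$.

(d) If $X$ contains a normal world, both sets in (c) consist of the normal worlds in $X$.

*Proof.* (a) For $i\in J_j$, some world verifying $r_i$ falsifies only conditionals in $J_{<j}$. Every world falsifying $r_i$ has rank at least $\eta_i$.

(b) In the deciding layer, $\omega'$ falsifies an additional conditional, which outweighs all lower layers.

(c) Let $\omega\in\mu^{\mathsf w}_{\mathcal R}(X)$. For $i\in J_j$, put $\eta_i=(n+1)^{2j}$ if $i\in\xi(\omega)$, and $\eta_i=(n+1)^{2j+1}$ otherwise. This vector is layered. Take $\omega'\in X$ with $\xi(\omega')\neq\xi(\omega)$, and let $j$ be the deciding layer. By minimality of $\omega$, the set $\xi^j(\omega')\setminus\xi^j(\omega)$ has an element. Its impact exceeds the total contribution of layers $0,\dots,j$ to $\kappa_\eta(\omega)$. So $\omega$ has least rank in $X$.

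(d) Normal worlds lie below all others in $<^{\mathsf w}_{\mathcal R}$. In a c-representation they have rank 0, while a world falsifying $r_i$ has rank greater than $\kappa_\eta(A_iB_i)\geq0$. ∎

We also need the classical bound on weights from threshold logic [18].

**Lemma 2.** For every c-representation there is one with impacts at most $n!$ that induces the same total preorder on worlds.

*Proof.* Given the impacts $\eta$, consider the real vectors $x\ge0$ satisfying, for all $a\in\{-1,0,1\}^n$, the constraint $a\cdot x\ge1$ if $a\cdot\eta>0$ and the constraint $a\cdot x=0$ if $a\cdot\eta=0$. This polyhedron contains $\eta$ and no line, so it has a vertex $x$. The vertex solves a nonsingular system $Qx=q$ with entries in $\{-1,0,1\}$. By Cramer's rule, $\eta'=|\det Q|\,x$ is integral with entries at most $n!$. Each $a\cdot\eta'$ has the sign of $a\cdot\eta$. This preserves the preorder and hence acceptance. ∎

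## 3 Calibrated Knowledge Bases

By Lemma 1, the two systems agree if all c-representations are layered. We enforce this by turning copies of normal worlds into test cases for the impacts. The construction applies to any prioritized list of formulas, as used for preferred subtheories [2].

**Definition 4 (stratification, calibration).** A *stratification* $\mathcal F$ consists of formulas $F_1,\dots,F_n$ over $\Sigma$ and a partition $(J_0,\dots,J_k)$ of the indices into nonempty layers, such that $N=\bigwedge_i\overline{F_i}$ is satisfiable. Using $\xi_{\mathcal F}(\omega)=\{i\mid\omega\models F_i\}$ in Definition 1 gives an order and an inference relation $\mathrel{|\!\sim}_{\mathcal F}$.

Take a set $\Gamma$ of $\lceil\log_2n\rceil+1$ new atoms. Since $n+k+1\le2n$, we can assign a set $E(\gamma)\subseteq\{1,\dots,n\}$ to each $\gamma\in\Omega_\Gamma$ so that all singletons and all sets $J_{<j}$ occur. Fix $\gamma_j$ with $E(\gamma_j)=J_{<j}$. For $i\in J_j$, put
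$$V_i'=N\gamma_j,\qquad F_i'=F_i\vee\Big(N\wedge\bigvee_{\gamma:\,i\in E(\gamma)}\gamma\Big).$$
The *calibration* of $\mathcal F$ is $\mathrm{cal}(\mathcal F)=\{(V_i'|V_i'\vee F_i')\mid1\le i\le n\}$.

Thus $(\omega,\gamma)$ falsifies the conditionals indexed by $E(\gamma)$ if $\omega\models N$, and those indexed by $\xi_{\mathcal F}(\omega)$ otherwise.

**Example 2 ($\mathcal R^*$, cont.).** Put $F_1=a\overline b$ and $F_2=a\wedge\neg(bc)$ in one layer. Let $\Gamma=\{g_1,g_2\}$ and $E(\gamma)=\{i\mid\gamma\models g_i\}$. The world $abc\,g_1\overline{g_2}$ falsifies only the first conditional of the calibration. This forces $\eta_1>0$, and $b$ becomes a c-inference from $a\overline c$.

**Proposition 1 (calibration).** The knowledge base $\mathrm{cal}(\mathcal F)$ is consistent, with ordered partition $(J_0,\dots,J_k)$. System W and c-inference coincide on it, and both simulate $\mathrel{|\!\sim}_{\mathcal F}$.

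*Proof.* For $i\in J_l$, the worlds verifying the $i$-th conditional falsify exactly $J_{<l}$. So this conditional is tolerated by $J_j\cup\dots\cup J_k$ iff $l\le j$. By induction on $j$, the ordered partition is as claimed, which also gives consistency.

For every $\eta$ and $i\in J_j$ we have $\kappa_\eta(V_i')=\sum_{l\in J_{<j}}\eta_l$. We also have $\kappa_\eta(F_i')=\eta_i$, because some world falsifies the $i$-th conditional alone. Hence the c-representations are given exactly by the layered vectors. By Lemma 1(b) and (c), the two systems coincide.

Let $X\subseteq\Omega_\Sigma$. If $X$ avoids $\Omega_N$, then $\xi(\omega,\gamma)=\xi_{\mathcal F}(\omega)$ throughout $X\times\Omega_\Gamma$, so the minimal worlds correspond. Otherwise the minimal worlds of $X\times\Omega_\Gamma$ are those falsifying nothing. As $E(\gamma_0)=\emptyset$, they project onto $X\cap\Omega_N$, which is also the choice of $\mathcal F$. ∎

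One preferred structure can hold exponentially many ranking functions side by side. To show this we use two known devices: complementary defaults keep an atom fixed [6], and lexicographic comparison performs numerical optimization [17].

**Lemma 3.** Let $N$ be a satisfiable formula over $\Sigma$, and let $S\ne\emptyset$ and $U$ be disjoint sets of new atoms. Let formulas $D_0,\dots,D_{L-1}$ over $\Sigma\cup S\cup U$ give the binary digits of a number $\mathrm{val}(\omega,s,u)$, least significant first. For $s\in\Omega_S$, put
$$\kappa_s(\omega)=\min_{u\in\Omega_U}\mathrm{val}(\omega,s,u).$$
One can construct in polynomial time a knowledge base on which system W and c-inference coincide and simulate the relation with choice function
$$\mu(X)=\begin{cases}X\cap\Omega_N&\text{if this set is nonempty},\\ \bigcup_s\operatorname{argmin}_X\kappa_s&\text{otherwise.}\end{cases}$$
It has $|S|+|U|+\lceil\log_2(L+2|S|)\rceil+1$ auxiliary atoms.

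*Proof.* For $j<L$, let layer $j$ consist of $\overline ND_j$. Let layer $L$ consist of $\overline Na$ and $\overline N\,\overline a$ for all $a\in S$. All these formulas are false exactly when $N$ holds. So they form a stratification whose choice projects onto $\mu(X)$ when $X$ meets $\Omega_N$.

Outside $\Omega_N$, worlds with different $S$-parts have different sets of equal size in layer $L$, and are incomparable. Worlds with the same $S$-part are ordered by $\mathrm{val}$. Hence, if $X$ avoids $\Omega_N$, a world $(\omega,s,u)$ is minimal in $X\times\Omega_S\times\Omega_U$ iff $(\omega,u)$ minimizes $\mathrm{val}(\cdot,s,\cdot)$ on $X\times\Omega_U$. These worlds project onto $\mu(X)$. Now apply Proposition 1. ∎

## 4 Mutual Simulation of System W and c-Inference

**Proposition 2 (c-inference simulates system W).** From $\mathcal R$ and $OP(\mathcal R)$ one can compute in polynomial time a knowledge base $\mathcal R_1$, with $n$ conditionals and $\lceil\log_2n\rceil+1$ auxiliary atoms, such that $\mathrel{|\!\sim}^{\mathsf c}_{\mathcal R_1}$ simulates $\mathrel{|\!\sim}^{\mathsf w}_{\mathcal R}$.

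*Proof.* Apply Proposition 1 to $F_i=A_i\overline{B_i}$ with the layers $OP(\mathcal R)$. ∎

This construction also shows that system W approximates c-inference as tightly as its ingredients permit. The *profile* of a query $(A,B)$ consists of $OP(\mathcal R)$ and the two families $\{\xi(\omega)\mid\omega\models AB\}$ and $\{\xi(\omega)\mid\omega\models A\overline B\}$. An operator defined on all knowledge bases over all finite signatures is *profile-based* if its answer depends only on the profile. Systems Z and W are profile-based.

**Proposition 3 (optimality of system W).** System W is the least profile-based operator that licenses every c-inference.

*Proof.* It licenses every c-inference by Lemma 1(c). Suppose $A\mathrel{|\!\sim}^{\mathsf w}_{\mathcal R}B$. The query $(A\gamma_0,B)$ has the same profile for $\mathcal R_1$ as $(A,B)$ has for $\mathcal R$. It is therefore a system W inference from $\mathcal R_1$, and a c-inference by Proposition 1. Any operator as in the statement must license it, and hence licenses $(A,B)$ for $\mathcal R$. ∎

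For the other direction, auxiliary atoms guess a solution of the constraint satisfaction problem. A wrong guess is neutralized by a counterexample, an idea related to the saturation technique of [7].

**Proposition 4 (system W simulates c-inference).** From $\mathcal R$ and $OP(\mathcal R)$ one can compute in polynomial time a knowledge base $\mathcal R_2$, with $O(n^2\log n+nm)$ auxiliary atoms, such that $\mathrel{|\!\sim}^{\mathsf w}_{\mathcal R_2}$ simulates $\mathrel{|\!\sim}^{\mathsf c}_{\mathcal R}$.

*Proof.* We use Lemma 3, with $N$ describing the normal worlds. The atoms in $S$ encode a tuple $s=(\eta,v_1,\dots,v_n)$, where each impact has $\lfloor\log_2n!\rfloor+1$ bits and each $v_i\in\Omega_\Sigma$. The atoms in $U$ encode one world $u\in\Omega_\Sigma$. Say that $u$ *refutes* $s$ if, for some $i$,

- $v_i$ does not verify $r_i$, or
- $u$ falsifies $r_i$ and $\kappa_\eta(u)\le\kappa_\eta(v_i)$.

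If no $u$ refutes $s$, then $\kappa_\eta$ is a c-representation. Conversely, every c-representation with impacts at most $n!$ occurs in an unrefuted tuple: take each $v_i$ to be a verifying world of least rank.

Let $\eta^*_i=(n+1)^j$ for $i\in J_j$. This gives a c-representation by Lemma 1(a). Choose $L=O(n\log(n+1))$ so that all ranks under $\eta^*$ and under encodable vectors are below $2^{L-1}$. Define
$$\mathrm{val}(\omega,s,u)=\begin{cases}\kappa_{\eta^*}(\omega)&\text{if $u$ refutes }s,\\ 2^{L-1}+\kappa_\eta(\omega)&\text{otherwise.}\end{cases}$$
Then $\kappa_s=\kappa_{\eta^*}$ if $s$ can be refuted, and $\kappa_s=2^{L-1}+\kappa_\eta$ if it cannot. So every $\kappa_s$ induces the preorder of a c-representation, and by Lemma 2 all such preorders occur. Together with Lemma 1(d), this shows that the choice function in Lemma 3 is $\mu^{\mathsf c}_{\mathcal R}$.

Iterated addition and comparison have uniform circuits of logarithmic depth and bounded fan-in. Unfold them into formulas, and substitute copies of the $A_i$ and $B_i$ at the inputs. This yields formulas for the digits of $\mathrm{val}$ in polynomial time, without further atoms. Finally, $|S|+|U|=O(n^2\log n+nm)$. ∎

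The following theorem summarizes Propositions 2 and 4.

**Theorem 1 (mutual simulation).** With auxiliary atoms, system W and skeptical c-inference simulate each other on all consistent knowledge bases, with polynomial increase in size. Both translations run in polynomial time once the ordered partition is known, and the two systems coincide on their outputs.

Measured in the size of the knowledge base, reasoning with system W is thus no easier than c-inference, up to a polynomial and the computation of the partition. This says nothing about cost measured in the number of worlds, which the translations increase.

We next show that the auxiliary atoms are needed.

**Theorem 2 (lower bounds).**

1. There are knowledge bases with $n$ conditionals over $n-1$ atoms whose c-inference cannot be simulated by system W with fewer than $(1-o(1))n^2$ auxiliary atoms, whatever the size of the simulating knowledge base.
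2. For each $n\ge3$ there is a knowledge base with $n$ conditionals over $n$ atoms whose c-inference can be simulated by system W without auxiliary atoms, but then only with at least $2^{n-1}-2$ conditionals.
3. If c-inference can always simulate system W in polynomial size without auxiliary atoms, then 3SAT has polynomial-size formulas, and so NP ⊆ P/poly.

*Proof.* **1.** Let $d=n-3$, $P=\{x_1,\dots,x_d\}$ and $\Sigma=P\cup\{y_1,y_2\}$. Take the conditional $(\overline a|\top)$ for each atom $a$. Add one conditional verified only by the world $P$ and falsified only by $\omega^*=\{y_1,y_2\}$.

For $T\subseteq P$, let $\eta(T)$ be the sum of the impacts belonging to $T$. Let $\alpha,\beta,\rho$ be the impacts belonging to $y_1$, $y_2$ and the last conditional. Acceptance means that all impacts except possibly $\rho$ are positive, and that $\eta(P)<\alpha+\beta+\rho$.

Call the worlds $T\cup\{y_2\}$ and $(P\setminus T)\cup\{y_1\}$ *partners*. In every c-representation, their ranks add up to
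$$\eta(P)+\alpha+\beta<2\kappa_\eta(\omega^*).$$
Thus $\omega^*$ is never chosen from a set containing two partners.

Let $g$ be a nonconstant threshold function with positive integer weights, so that $g(T)=1$ iff $\eta(T)\ge\alpha$, where $1\le\alpha\le\eta(P)$. Setting $\beta=\eta(P)-\alpha+1$ and $\rho=0$ gives a c-representation. In it, $\omega^*$ has least rank in
$$X_g=\{\omega^*\}\cup\{T\cup\{y_2\}\mid g(T)=1\}\cup\{(P\setminus T)\cup\{y_1\}\mid g(T)=0\}.$$
In a simulation by system W, some copy $(\omega^*,\gamma_g)$ is therefore minimal in $X_g\times\Omega_\Gamma$. If $\gamma_g=\gamma_{g'}$, this copy is also minimal in $(X_g\cup X_{g'})\times\Omega_\Gamma$. For $g\ne g'$ that is impossible, since $X_g\cup X_{g'}$ contains two partners. So $2^{|\Gamma|}$ is at least the number of functions $g$.

By Zuev's theorem [21], there are $2^{(1-o(1))d^2}$ threshold functions of $d$ Boolean variables. Negating variables makes the integer weights nonnegative and loses a factor of at most $2^d$. Replacing each weight $\eta_i$ by $(d+1)\eta_i+1$ and $\alpha$ by $(d+1)\alpha$ makes the weights positive without changing the function. Discarding the two constant functions leaves $|\Gamma|\ge(1-o(1))n^2$.

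**2.** Let $k=n-1$, $H=2^k$ and $\Sigma=\{x_1,\dots,x_k,e\}$. Let $r_i$ be falsified by the models of $x_i$ and verified only by $\{x_1,\dots,x_{i-1}\}$. This forces exponentially growing impacts, as in [14]. Add $(\overline e|\top)$. Acceptance means that $\eta_i>\sum_{l<i}\eta_l$ for $i\le k$ and that $\eta_e>0$.

Read the $x_i$ as the binary digits of a number $y<H$. Write $a_y$ and $b_y$ for the corresponding worlds with $e$ false and true, respectively. Every c-representation is strictly monotone for the product order on the pairs $(y,e)$.

Take $\eta_i=2^i$. With $\eta_e=2H$, the world $a_y$ has least rank among the worlds not below it. With $\eta_e=1$, the same holds for $b_y$. So c-inference chooses exactly the minimal elements in the product order.

System W can produce this order. For each $\omega\ne a_0$, take a conditional verified by $a_0$ and falsified by the worlds at or above $\omega$.

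Now take any knowledge base over $\Sigma$ whose system W inference is this relation. Two-element antecedents show that its preferred structure is the product order. Put
$$M=\{a_1,\dots,a_{H-1},b_0,\dots,b_{H-2}\}.$$
The incomparable pairs in $M$ are the pairs $b_y,a_z$ with $y<z$. Let $j$ be the highest layer for which $\xi^j$ is not constant on $M$, and let $C\subsetneq M$ be a class of worlds with equal $\xi^j$. A world in $M\setminus C$ is comparable either with all members of $C$ or with none, because layer $j$ decides these comparisons.

Suppose $|C|\ge2$. For $y<z$, the members $a_y,a_z$ would force $b_y\in C$, and the members $b_y,b_z$ would force $a_z\in C$. So $C$ contains worlds of both kinds. This forces $a_{H-1},b_0\in C$. Every other world of $M$ is comparable with exactly one of these two. Hence $C=M$, a contradiction.

All classes are therefore singletons. It follows that $\xi^j(a_1)\subsetneq\dots\subsetneq\xi^j(a_{H-1})$, so $|J_j|\ge H-2$.

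**3.** We construct a knowledge base $\mathcal R$ such that any small simulation of it yields a formula deciding satisfiability.

*The knowledge base.* Fix $k\ge1$. Take $d$ atoms $u$ for truth assignments, and $p=(2d)^3$ atoms $x$, one for each triple of literals over $u$. A formula $\Phi(x,u)$ of size $O(p)$ says that $u$ satisfies the 3-CNF selected by $x$. Add an atom $e$ and atoms $y_{j,i}$ for $0\le j<k$ and $1\le i\le p$.

Choose distinct worlds $z_0,\dots,z_k$ satisfying $e$, and let $Y$ be the set of all other worlds. Call a world *proper* if it satisfies $\overline e\wedge(\Phi\vee\bigwedge_{j,i}y_{j,i})$.

For $j<k$, layer $j$ of $\mathcal R$ has one conditional for each literal $y_{j,i}$. Layer $k$ has one for each of the $2p$ literals over $x$. A conditional of layer $j$ is verified only by $z_j$. It is falsified by the $z_l$ with $l>j$, by the proper worlds satisfying its literal, and by all improper worlds in $Y$.

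As in Proposition 1, these layers form $OP(\mathcal R)$. Moreover $\|\mathcal R\|=O(k^3p^2)$. In the preferred structure, $z_0<\dots<z_k<\omega$ for all $\omega\in Y$.

Let $\omega_x$ be the proper world with the given $x$, all $y_{j,i}$ true, and all atoms $u$ false. A world of $Y$ below $\omega_x$ must be proper and have the same $x$. Consequently:

- If $x$ is unsatisfiable, $\omega_x$ is minimal in $Y$.
- If $x$ is satisfiable, $\omega_x$ is the top of a chain of $(p+1)^k$ worlds. To obtain it, fix a satisfying $u$ and vary, in each layer $j<k$, the initial segment of true atoms $y_{j,i}$.

*The formula.* Suppose $\mathcal R'$ has $n'$ conditionals over the same signature, and its c-inference equals $\mathrel{|\!\sim}^{\mathsf w}_{\mathcal R}$. Every c-representation of $\mathcal R'$ is then strictly monotone for $<^{\mathsf w}_{\mathcal R}$.

Fix a layered vector $\eta^0$ for $\mathcal R'$. For each $r\in\mathcal R'$, let $v_r$ be a verifying world of least rank. By Lemma 1(a), $\kappa_{\eta^0}(v_r)<\eta^0_r$. We distinguish three kinds of conditionals:

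- $r$ is *inner* if some $z_l$ falsifies it. Then $v_r=z_j$, where $j<l$ for every such $l$.
- $r$ is *outer* if $v_r\in Y$. Then all its verifying worlds lie in $Y$.
- Otherwise $r$ is *middle*.

Let $\chi$ be the disjunction of the falsification formulas of the outer conditionals. If $x$ is unsatisfiable, $\omega_x$ has least rank in $Y$ under some c-representation. Since that ranking accepts the outer conditionals, $\omega_x\not\models\chi$.

*A c-representation with small inner and middle impacts.* On $z_0,\dots,z_k$, the function $\kappa_{\eta^0}$ is a strictly increasing, nonnegative integer combination of the 0/1 falsification vectors of the inner conditionals. There are only finitely many sets of 0/1 vectors of length $k+1$. So there is a constant $K$, depending only on $k$, and a choice of inner impacts for which these ranks are strictly increasing and at most $K$. Each inner impact is then at most $K$.

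Give each middle conditional the impact $K+1$. Treat the outer conditionals in order of increasing $\eta^0_r$, and give each one an impact exceeding the new rank of $v_r$. This is possible because $v_r$ falsifies only conditionals of smaller $\eta^0$-impact. Call the resulting vector $\eta^1$.

Both $\eta^0$ and $\eta^1$ satisfy the linear conditions
$$\kappa_\eta(z_0)<\dots<\kappa_\eta(z_k),\qquad\kappa_\eta(v_r)<\eta_r\ \text{ for all middle and outer }r.$$
So does $\eta^\lambda=(1-\lambda)\eta^0+\lambda\eta^1$ for $0\le\lambda\le1$. In particular, all these real vectors accept the middle and outer conditionals.

Suppose $\eta^1$ does not accept $\mathcal R'$. Acceptance is an open condition, so there is a least $\lambda^*>0$ at which it fails. For rational $\lambda<\lambda^*$, a multiple of $\eta^\lambda$ gives a c-representation, which ranks all of $Y$ above $z_k$. By continuity, at $\lambda^*$ no world of $Y$ has smaller rank than $z_k$.

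An inner conditional has $v_r=z_j$ with $j<k$, and is falsified only in $Y$ and by worlds $z_l$ with $l>j$. It is therefore accepted at $\lambda^*$ too, a contradiction. Hence $\kappa_{\eta^1}$ is a c-representation.

*Conclusion.* If $x$ is satisfiable and $\omega_x\not\models\chi$, the chain below $\omega_x$ gives
$$p^k\le\kappa_{\eta^1}(\omega_x)\le n'(K+1).$$
Assume that simulations of size at most $\|\mathcal R\|^c$ always exist, for an integer $c$, and take $k=2c+1$. Then $n'=O(p^{2c})$, so the inequality fails for large $d$. Thus $\omega_x\models\chi$ iff $x$ is satisfiable. Substituting constants for the other atoms turns $\chi$ into a polynomial-size formula for 3SAT. ∎

## 5 The Common Expressive Power

Preferential models [16] allow several states per world and an arbitrary strict partial order on states. We now show that both systems can represent every such model whose order has short certificates.

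**Definition 5 (circuit model).** A *circuit model* $\mathcal M$ over $\Sigma$ has the states $\{0,1\}^\ell$ for some $\ell\ge m$. Each state is labelled with the world given by its first $m$ bits. The model is specified by a Boolean circuit $C$ such that
$$x\prec y\quad\text{iff}\quad\exists w\;C(x,y,w)=1$$
is a strict partial order. Its size is that of $C$, counting inputs. The relation $\mathrel{|\!\sim}_{\mathcal M}$ chooses the set $\mu_{\mathcal M}(X)$ of labels of the minimal states among those labelled in $X$.

To apply Lemma 3 we need numerical ranks. Counting predecessors does not have the required form of a minimization. We use random pivots instead, as in randomized search trees [20].

Put $d=78\ell+1$, and let $h_1,\dots,h_d$ be independent, uniformly random affine maps from $\mathbb F_2^\ell$ to itself. We read bit strings as numbers. The *$i$-key* of a state $p$ is the concatenation $h_i(p)\,p$. A *chain for $x$* is a sequence $p_1\succ\dots\succ p_j\succ x$ with $0\le j\le d$. Its *code* is the string
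$$0\,h_1(p_1)\,p_1\ \cdots\ 0\,h_j(p_j)\,p_j,$$
padded on the right with ones to length $D=d(2\ell+1)$. Let $g(x)$ be the least code of a chain for $x$.

**Lemma 4.** With probability at least $1-2^{-\ell}$, we have $g(x)<g(y)$ for all $x\prec y$.

*Proof.* The chain of least code for $y$ is found greedily. Start with $I_0=\{z\mid z\succ y\}$. If $I_{i-1}\ne\emptyset$, let $p_i$ be its element of least $i$-key, and put $I_i=\{z\in I_{i-1}\mid z\prec p_i\}$. Otherwise the chain has ended, and we put $I_i=\emptyset$.

If $I_{d-1}=\emptyset$, the chain has length less than $d$. Appending $y$ then gives a chain of smaller code for every $x\prec y$. It remains to bound the probability that $I_{d-1}\neq\emptyset$.

Condition on $h_1,\dots,h_{i-1}$, and suppose $I=I_{i-1}$ is nonempty. Call $p\in I$ *bad* if more than $15|I|/16$ elements of $I$ lie below it. A linear extension of $\prec$ shows that fewer than $|I|/16$ elements are bad. So there are none if $|I|\le16$.

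Otherwise put $\theta=\lceil4\cdot2^\ell/|I|\rceil$. The expected number of $z\in I$ with $h_i(z)<\theta$ lies between 4 and 5. The hash values are pairwise independent, so by Chebyshev's inequality there is no such $z$ with probability at most $1/4$. Some bad element has hash below $\theta$ with probability at most $5/16$. If neither event occurs, $p_i$ is not bad.

Hence $p_i$ is not bad with probability at least $7/16$, and
$$\mathbb E|I_i|\le(1-7/256)\,\mathbb E|I_{i-1}|.$$
Since $(1-7/256)^{26}<1/2$, we get $\mathbb E|I_{d-1}|\le2^{-2\ell}$. A union bound over the $2^\ell$ states $y$ completes the proof. ∎

By Lemma 1(d), both systems place their normal worlds below all others. General preferential models need not have such a bottom layer, so we conjoin a fixed new atom $t$ to the antecedents.

**Theorem 3 (expressive power).** For every circuit model $\mathcal M$ over $\Sigma$ there is a knowledge base $\mathcal R$ of polynomial size over a signature $\Sigma\cup\{t\}\cup\Gamma$ such that, for all $A,B$ over $\Sigma$,
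$$A\mathrel{|\!\sim}_{\mathcal M}B\quad\text{iff}\quad tA\mathrel{|\!\sim}^{\mathsf w}_{\mathcal R}B\quad\text{iff}\quad tA\mathrel{|\!\sim}^{\mathsf c}_{\mathcal R}B .$$
A randomized polynomial-time algorithm finds such an $\mathcal R$ with probability at least $1-2^{-\ell}$. Conversely, for every knowledge base $\mathcal R$ over such a signature, each of the last two relations is induced by a circuit model of size polynomial in $\|\mathcal R\|$.

*Proof.* Assume the conclusion of Lemma 4. For a state $s$, put $g_s(x)=g(x)$ if $x\preceq s$, and $g_s(x)=2^D+g(x)$ otherwise. This function is strictly monotone because $\{x\mid x\preceq s\}$ is downward closed. Let $\kappa_s(\omega)$ be the minimum of $g_s$ over the states labelled $\omega$.

Among the states labelled in $X$, any state of least $g_s$-value is $\prec$-minimal. Conversely, if $s$ is $\prec$-minimal among them, it is the only one with $g_s$-value below $2^D$. Therefore
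$$\mu_{\mathcal M}(X)=\bigcup_s\operatorname{argmin}_X\kappa_s .$$

Let $S$ encode $s$. Let $u$ encode the remaining bits of a state $x$ labelled $\omega$, a chain for $x$, and a flag $f$, where $f=0$ claims $x\preceq s$. For each claimed strict comparison, $u$ also contains a witness and all gate values of a copy of $C$. A formula of polynomial size checks these data.

Let $\mathrm{val}(\omega,s,u)$ be $f\cdot2^D$ plus the code of the chain if the check succeeds, and $2^{D+1}-1$ otherwise. Its minimum over $u$ is $\kappa_s(\omega)$. Its digits have polynomial-size formulas, since each hash bit is a parity. Lemma 3, applied over $\Sigma\cup\{t\}$ with $N=\overline t$, gives $\mathcal R$.

For the converse, take the worlds satisfying $t$ as states. With $OP(\mathcal R)$ built in, a polynomial-size circuit decides $<^{\mathsf w}_{\mathcal R}$. For c-inference, first apply Proposition 4. ∎

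The other two operators that system W was shown to extend in [13] lack this power. They are system Z and structural inference, which orders worlds by $\xi(\omega)\subsetneq\xi(\omega')$.

**Observation 1.** For each $k$ there is a knowledge base with $k$ conditionals whose system W inference cannot be simulated by system Z or by structural inference with fewer than $2^k-1$ conditionals, even with auxiliary atoms.

*Proof.* Take $r_1,\dots,r_k$ from part 2 of the proof of Theorem 2, over $\{x_1,\dots,x_k\}$. System W orders the $2^k$ worlds linearly. In a simulation with $n'$ conditionals, assign to each original world the least system Z rank, or respectively the least value of $|\xi|$, among its extensions. This number lies in $\{0,\dots,n'\}$ and must increase strictly along the order. ∎

## 6 Conclusions and Future Work

With auxiliary atoms, system W and skeptical c-inference are polynomially equivalent representation languages. With a fixed atom added to the antecedents, both have exactly the power of circuit models. Over a fixed signature neither simulates the other in polynomial size, where one of the two separations assumes NP ⊄ P/poly.

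For $m=O(n)$, a logarithmic gap remains between the bounds on auxiliary atoms in Proposition 4 and Theorem 2. We do not know whether a constant number of auxiliary atoms suffices to simulate system W in polynomial size. We also leave open whether Theorem 3 can be derandomized. A deterministic translation, followed by minimizing a layered c-representation, would find the minimum of a circuit-defined linear order in polynomial time with a SAT oracle. By [15], this would imply exponential circuit lower bounds for $\mathrm{E}^{\mathrm{NP}}$.
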